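\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\MP}{\mathbb P}
\newcommand{\ME}{\mathbb E}
\newcommand{\F}{{\rm F}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\begin{document}
\title{\bf A Sharp One-Pass Threshold and a Multi-Pass Barrier for Clustering Weak Multi-Layer Networks with Near-Linear Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized spectral clustering sweeps over the layers of a network while storing only a few vectors. It squares each layer, because it does not know which layers are assortative. We ask whether any method with comparable storage, given unlimited computing time, can make better use of the layers. We consider two communities, $n$ nodes and $L$ layers of density $\rho\le1/2$. Each layer has an unknown sign and signal-to-noise ratio $\theta^2\to0$, and $\rho,\theta\ge n^{-o(1)}$. With unrestricted storage, $L\theta^2\to\infty$ suffices for consistency. For one pass with $n^{1+o(1)}$ bits kept between layers, we prove a sharp threshold at $L\theta^4=\frac12\log n$. Below it, no algorithm is asymptotically better than random guessing. Above it, a randomized spectral algorithm recovers every label with $O(n\log n)$ bits. We also show that $L\theta^4\ge1/{\rm polylog}(n)$ remains necessary when the number of passes, the storage per node and $1/\rho$ are polylogarithmic. The lower bounds use no hardness conjecture.
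\end{abstract}

\section{Introduction}
A multi-layer network records several relations, or several periods of one relation, on a common set of nodes. Pooling the layers can reveal communities that no single layer shows. When the network is large, the layers are read one at a time and only a summary is carried from one to the next.

The main obstacle to pooling is that some layers are assortative and others are disassortative, so their signals cancel in a sum. \citet{LL} therefore cluster a bias-adjusted sum of squared adjacency matrices. The signal needed in each layer then decreases like $L^{-1/2}$, whereas exhaustive search achieves $L^{-1}$. \citet{LZZ} showed, for sparse layers of fixed contrast, that $L^{-1/2}$ is optimal in polynomial time up to logarithmic factors. Their result assumes the low-degree conjecture. \citet{Su} made the squared estimator scalable by edge sampling and random projection. For a fixed number of communities, their algorithm needs $O(\log n)$ sweeps over the layers and $O(n\log n)$ stored numbers. Their analysis gives upper bounds only, and leaves open what else could be achieved with these resources.

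Related questions have been studied for principal component analysis (PCA). Low-storage algorithms are analyzed by \citet{Oja}, \citet{MCJ} and \citet{Jain}. \citet{SER} proved logarithmic lower bounds for matrix--vector queries, and \citet{PX} proved storage bounds for adversarial streams. \citet{GHPS} gave memory bounds for detecting planted structures. The closest work is \citet{DH}, which bounds the product of sample size, passes and storage in tensor PCA. A product bound weakens as soon as storage grows, so it cannot locate a threshold that stays fixed while storage changes by a factor $n^{o(1)}$.

In this paper we study layers that are individually weak, with signal-to-noise ratio $\theta^2$ below a small constant. The algorithm may compute anything from the current layer. Only the number $S$ of bits kept between layers is limited.

We make three contributions, stated here for two communities with $\theta\to0$ and $\theta,\rho\ge n^{-o(1)}$. First, every one-pass algorithm with $S=n^{1+o(1)}$ needs $L\theta^4\ge(\frac12-o(1))\log n$. Thus the rate $L^{-1/2}$ and the logarithmic cost of a random start are both forced by storage alone. Second, we give a one-pass algorithm that attains the constant $\frac12$ and recovers all labels with $O(n\log n)$ bits. It uses squared layers only until it can estimate the layer signs. With $O(n^{1+a}\log n)$ bits, $0\le a<1$, its constant becomes $(1-a)/2$. Third, $q$ passes require $L\theta^4\gtrsim\{n\rho/(qS\log n)\}^2$. When $1/\rho$ is polylogarithmic, no algorithm with the resources of \citet{Su} can therefore improve the rate $L^{-1/2}$ by more than logarithmic factors.

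Section \ref{sec:pre} defines the model. Section \ref{sec:alg} presents the algorithm, Section \ref{sec:thm} states the results, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\emph{Notation:} We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\langle X,X'\rangle=\tr(X^TX')$. For symmetric $X$, $X_+$ is its positive part and $\|X\|_4=(\tr X^4)^{1/4}$. The uniform law on $\{\pm1\}^n$ is $\pi$. For a pair $e=\{i,j\}$, put $x_e=x_ix_j$. A function on $\{\pm1\}^n$ has the expansion $f=\sum_T\hat f(T)x^T$, where $x^T=\prod_{i\in T}x_i$ for a set $T$ of nodes, and $\partial_if=\sum_{T\ni i}\hat f(T)x^{T\setminus i}$. The letters $c,C$ denote positive absolute constants, and $n$ is large.

Let $x\in\{\pm1\}^n$ be the communities and $\tau\in\{\pm1\}^L$ the layer signs. The adjacency matrices are symmetric with zero diagonal, and their entries for $i<j$ are independent with
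\begin{equation}\label{model}
A_{l,ij}\sim{\rm Bernoulli}\big(\rho(1+\delta\tau_lx_ix_j)\big).
\end{equation}
This is the two-block model of \citet{LZZ} with a general contrast $\delta>0$. We take $\rho\le1/2$ and $\delta$ to be known. Put
\[
\beta=\{\rho(1-\rho)\}^{-1/2},\qquad \epsilon=\beta\rho\delta,\qquad \theta^2=n\epsilon^2=\frac{n\rho\delta^2}{1-\rho}.
\]
Let $Y_l$ have zero diagonal and off-diagonal entries $\beta(A_{l,ij}-\rho)$, and let $W_l=Y_l/\sqrt n$. With $u=x/\sqrt n$,
\begin{equation}\label{dec}
W_l=\tau_l\theta(uu^T-I/n)+N_l,\qquad \ME N_l=0.
\end{equation}
We write $\MP_0$ for the law with $\delta=0$.

\begin{definition}
A $(q,S)$-algorithm keeps a state of $S\ge n$ bits and visits the layers $1,\dots,L$ in order, $q$ times. At each visit the new state is an arbitrary function of the old state, the time, the whole current layer and an independent random seed. The output $\hat x\in\{\pm1\}^n$ is a function of the last state and the seed.
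\end{definition}

Neither running time nor the working space within a visit is restricted. Edge sampling and random projection are allowed, since the seed is free.

\section{One-pass randomized spectral clustering}\label{sec:alg}
\subsection{Randomization}
\paragraph{Random projection.} We draw a Gaussian $n\times r$ matrix $V$ and multiply it by $I+\theta^2(W_l^2-I)$ when layer $l$ arrives. This is the update of \citet{Oja} applied to a bias-adjusted square. It stretches the direction $u$ by about $1+\theta^4$ and a typical vector by about $(1+\theta^4)^{1/2}$. The squared correlation with $u$ thus grows by about $1+\theta^4$ per layer, starting from $1/n$.

\subsection{Sign-adjustment}
There is no need to continue until the correlation is of order one. For a unit vector $v$, the statistic $v^TW_lv$ has signal $\tau_l\theta(u^Tv)^2$ and noise of order $n^{-1/2}$. It reveals $\tau_l$ once $(u^Tv)^2$ is somewhat larger than $n^{-1/2}$. From then on the layers can be added without squaring, which is much faster. This is the source of the factor $\frac12$.

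\subsection{Algorithm}
Algorithm \ref{alg} combines these steps. Stored numbers are rounded to multiples of $n^{-10}$ and clipped to $[-n^{10},n^{10}]$.

\begin{algorithm}[!htbp]
\small
\caption{One-pass randomized spectral clustering}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The stream of layers, $\rho$, $\theta$, and parameters $a\in[0,1)$, $\xi>0$.
\STATE Set $r=\lceil n^a\rceil$ and $L_1=\lceil(\frac{1-a}2+\xi)\log n/\log(1+\theta^4)\rceil$. Draw $V\in\mathbb R^{n\times r}$ with independent $N(0,1/n)$ entries.
\STATE \textbf{Random projection:} For $l\le L_1$, set $V\leftarrow(1+\theta^4)^{-1/2}\{I+\theta^2(W_l^2-I)\}V$.
\STATE \textbf{Sign-adjustment:} Store $C_*=V^TW_{L_1+1}V$. For each later layer put $\hat\tau_l={\rm sign}\langle V^TW_lV,C_*\rangle$. Group these layers into consecutive blocks of size $k=\lceil\theta^{-3}\rceil$, and let $X_j=(k\theta)^{-1}\sum_{l\in{\rm block}\,j}\hat\tau_lW_l$.
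\STATE \textbf{Power iteration:} Start from $v=(1,0,\dots,0)^T$. For the first $\lceil\log n\rceil$ blocks, set $v\leftarrow X_jv/\|X_jv\|_2$.
\STATE \textbf{Clustering:} Keep $v$ fixed. Let $\hat x_i$ be the majority of ${\rm sign}(X_jv)_i$ over the next $\lceil\log n\rceil$ blocks.
\STATE \textbf{Output:} $\hat x$.
\end{algorithmic}
\end{algorithm}

\paragraph{Time and space complexity.} The products $X_jv$ are accumulated layer by layer, so no dense $n\times n$ matrix is formed. A layer with $m$ edges costs $O(rm+nr^2)$ operations. The state has $O(nr\log n)$ bits.

\section{Consistency and lower bounds}\label{sec:thm}
We use the misclassification rate $\mathcal L(x,\hat x)=\frac12(1-|x^T\hat x|/n)$. Random guessing gives $\frac12-o(1)$.

\begin{assumption}[Weak layers]\label{weak}
$n^{-1/2}\le\rho\le1/2$ and $\theta\le\theta_0$, where $\theta_0>0$ is a sufficiently small absolute constant.
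\end{assumption}

\begin{assumption}[Unknown labels and signs]\label{prior}
$x$ and $\tau$ are independent and uniform.
\end{assumption}

Assumption \ref{prior} is used only in the lower bounds, which consequently also bound the worst-case risk.

\begin{theorem}\label{thm:one}
Suppose Assumptions \ref{weak} and \ref{prior} hold. There is an absolute constant $C_1$ such that, if
\begin{equation}\label{cond}
(1+C_1\theta)L\theta^4\le\frac12\log n-3\log\frac S{n\rho}-21\log(L\log n),
\end{equation}
then every $(1,S)$-algorithm satisfies $\ME\mathcal L(x,\hat x)\ge\frac12-C/\log n$.
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix $a\in[0,1)$ and $0<\xi\le(1-a)/10$. Suppose that $\theta\to0$, $\min(\theta,\rho)\ge n^{-\xi/100}$ and
\[
L\theta^4\ge\Big(\frac{1-a}2+2\xi\Big)\log n.
\]
Then Algorithm \ref{alg} uses one pass and $O(n^{1+a}\log n)$ bits, and $\MP(\hat x=\pm x)\to1$ uniformly in $x$ and $\tau$.
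\end{theorem}

Taking $a=0$ gives the sharp threshold.

\begin{corollary}\label{cor}
Suppose Assumption \ref{prior} holds, $\theta\to0$ and $\theta,\rho\ge n^{-o(1)}$. Fix $\xi>0$.
\begin{enumerate}[label=(\roman*)]
\item If $L\theta^4\le(\frac12-\xi)\log n$, then every one-pass algorithm with $n^{1+o(1)}$ bits has $\ME\mathcal L\to\frac12$.
\item If $L\theta^4\ge(\frac12+\xi)\log n$, then one pass with $O(n\log n)$ bits gives $\MP(\mathcal L=0)\to1$.
\end{enumerate}
\end{corollary}

The next theorem allows any number of passes and layers.

\begin{theorem}\label{thm:multi}
Under Assumptions \ref{weak} and \ref{prior}, every $(q,S)$-algorithm satisfies
\[
\ME\mathcal L(x,\hat x)\ge\frac12-\frac1{2\sqrt n}-C\theta^2\sqrt L\;\frac{qS\log n}{n\rho}.
\]
\end{theorem}

\begin{remark}
The obstruction is storage. Suppose $L\le n$, and maximize $\sum_ls_ly^TW_ly$ over sign vectors $s$ and $y$, as in the likelihood method of \citet{LZZ}. By Bernstein's inequality and a union bound, $\max_{s,y}|\sum_ls_ly^TN_ly|\le Cn\sqrt L$ with probability tending to one. The signal is $\theta(s^T\tau)\{(y^Tx)^2/n-1\}$. Hence the maximizer is consistent once $L\theta^2\to\infty$. For example, take $\rho=1/2$ and $\theta^2=L^{-3/4}$ with $L=\lceil n^b\rceil$, $0<b\le1$. Consistent clustering is then possible, but by Theorem \ref{thm:multi} it is impossible with polylogarithmic $q$ and $S/n$.
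\end{remark}

\begin{remark}
Keeping each edge independently with probability $p$, as \citet{Su} do, turns \eqref{model} into the same model with density $p\rho$. If the sampled model satisfies the conditions of Corollary \ref{cor}, its threshold is
\[
Lp^2n^2\rho^2\delta^4/(1-p\rho)^2=\tfrac12\log n.
\]
\end{remark}

\begin{remark}
The eigen-gap assumption of \citet{Su} keeps $\delta$ fixed, whereas Assumption \ref{weak} forces $\delta\to0$. Our bounds therefore limit their approach in a regime that their theorem does not cover. At fixed contrast no such storage barrier can hold. One dense layer then suffices. For sparse layers, Theorem 4.2 of \citet{LZZ} shows that it is enough to store whole layers containing a slowly growing multiple of $n$ edges.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:one} follows two quantities: the maximum of the posterior density, and the norm $\|E_+\|_4$, where $E$ is the posterior covariance minus $I$. The first gives a resolvent formula for the next covariance (Lemma \ref{tap}). This formula shows that the second grows by only $1+\theta^4+O(\theta^5)$ per layer (Lemma \ref{growth}). The second in turn limits the information in the next state (Lemma \ref{info}). Storage enters only in this last step, and the loss it causes does not compound. Following Fourier weights along a stream goes back to \citet{KK}, and discarding atypical posterior mass to \citet{Raz}. For a uniform prior and Gaussian couplings, the resolvent formula is due to \citet{EG} and \citet{BSXY}. We need it for Bernoulli layers and for any symmetric prior with bounded density.
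\end{remark}

\section{Conclusion}\label{sec:con}
For weak and nearly dense layers with unknown signs, near-linear storage forces the $L^{-1/2}$ rate of the squared estimator. In one pass, under the conditions of Corollary \ref{cor}, random projection of squared layers followed by sign estimation is optimal including the constant. Several gaps remain. For storage $n^{1+a+o(1)}$ with small $a>0$, we only place the constant between $\frac12-3a$ and $\frac12-\frac a2$. The multi-pass bound loses logarithmic factors. We have not treated more than two communities, or layers of density below $n^{-1/2}$. The results are asymptotic, and the lower-order terms in \eqref{cond} are too large to give guidance at practical sizes.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}
Appendix \ref{app:multi} proves Theorem \ref{thm:multi}. Appendix \ref{app:tech} gives the lemmas for one step of a stream, and Appendix \ref{app:main} proves Theorems \ref{thm:one} and \ref{thm:alg}. Appendix \ref{app:aux} collects the quoted results and some random matrix estimates. Assumption \ref{weak} is in force throughout. It gives $|Y_e|\le\beta$, $\beta^2\le2/\rho\le2\sqrt n$ and $\delta\le\beta/\sqrt n$. In the lower bounds we fix the seed, so the algorithm is deterministic.

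\subsection{Extension to several passes}\label{app:multi}
Let $d^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$ be the squared Hellinger distance. Consider one layer. For a set $U$ of pairs, let $\MP_U$ be the following law: $x$ and $\tau$ are uniform, the entries in $U$ follow \eqref{model}, and the other entries are independent ${\rm Bernoulli}(\rho)$.

\begin{lemma}\label{hell}
Let $M$ be a function of the layer with at most $e^b$ values, where $b\ge n$. Let $\nu_U$ be the law of $(x,M)$ under $\MP_U$. Then $d(\nu_U,\nu_\emptyset)\le C\epsilon^2\beta^2b\log n$ for every $U$.
\end{lemma}
\emph{Proof.} Let $V$ maximize $d(\nu_V,\nu_\emptyset)$, and call the maximum $d_*$. Put $\psi=(\nu_V-\nu_\emptyset)/(\nu_V+\nu_\emptyset)$. Then $|\psi|\le1$ and
\[
d_*^2\le\ME_V\psi-\ME_\emptyset\psi=\ME_V\psi^2+\ME_\emptyset\psi^2\le2d_*^2.
\]
Since $\nu_U\le2\nu_\emptyset+2(\sqrt{\nu_U}-\sqrt{\nu_\emptyset})^2$, we get $\ME_U\psi^2\le6d_*^2$ for every $U$.

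The density of $\MP_V$ with respect to $\MP_\emptyset$ is $\prod_{e\in V}(1+\tau\epsilon x_eY_e)$. Averaging over $\tau$ keeps the monomials of even degree. Order $V$ at random, let $U_s$ be its first $s$ pairs, and group the nonconstant monomials by their last two pairs. Averaging over the pair in position $s+1$ gives
\[
\ME_V\psi-\ME_\emptyset\psi=\sum_{s=0}^{|V|-2}\frac{\epsilon^2}{|V|-s}\,\ME\big\{\ME_{U_s}(\psi F_{U_s})\big\},\qquad F_U=\sum_{e\ne f\in V\setminus U}x_ex_fY_eY_f.
\]
Put $\tilde F=\ME_U(F_U\mid x,\tau,A_U,M)$. By Cauchy--Schwarz, it suffices to prove $\ME_U\tilde F^2\le C\beta^4b^2$ for every $U\subset V$.

Condition on $(\tau,A_U)$. Then $x$ is independent of the remaining entries and of $M$. Its law $\mu$ is an Ising measure with couplings $\tau\,{\rm artanh}(\epsilon Y_e)$, $e\in U$. By Lemma \ref{quoted}(i), the restriction of $Y$ to $U$ has norm at most $C\sqrt n$, except with probability $n^{-20}$. That event is negligible because $|F_U|\le\beta^2n^4$. Outside it the coupling matrix has norm at most $C\theta$, since $|{\rm artanh}\,s-s|\le|s|^3$ for $|s|\le1/2$.

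Lemma \ref{quoted}(v) now applies. It shows that $\Sigma=\ME_\mu xx^T$ has norm at most $2$ and that the vector $(x_e)_e$ has covariance at most $CI$. Iterating it, as in \citet{AW}, and noting that odd derivatives have mean zero, we obtain
\[
\ME_\mu\tilde F^2\le C\sum_{j=0,2,4}\|\ME(Z_j\mid M)\|_\F^2,\qquad Z_j=\big(\ME_\mu\partial_{i_1}\cdots\partial_{i_j}F_U\big)_{i_1,\dots,i_j}.
\]
Each $Z_j$ is a mean-zero quadratic function of $Y'$, the restriction of $Y$ to $V\setminus U$. For $j=0$, we have $\ME Z_0^2\le2\sum_{e,f}(\ME_\mu x_ex_f)^2\le C(\|\Sigma\|_\F^2+n)^2\le Cn^2$.

For the other terms put $\ell(m)=2-\log\MP(M=m)$, so that $\ME\ell(M)^2\le Cb^2$. H\"older's inequality gives $\ME(|X|\mid M=m)\le e\|X\|_{L^{\ell(m)}}$ for every $X$. Suppose $Z$ is such that, for each unit array $B$, the quadratic form $\langle B,Z\rangle$ has a coefficient matrix with Frobenius norm at most $C\sqrt n$ and spectral norm at most $C$. Choose $B$ separately for each $m$ and apply Lemma \ref{quoted}(iii). This gives
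\begin{equation}\label{hw}
\ME\|\ME(Z-\ME Z\mid M)\|_\F^2\le C\beta^4(nb+b^2).
\end{equation}
This covers $Z_4$, whose coefficient matrices have Frobenius norm at most $C$.

For $Z_2$, extracting the coefficient of $x_ix_j$ in $(x^TY'x/2)^2$ gives $Z_2=\langle Y',\Sigma\rangle Y'+Z'$, where $Z'$ has zero diagonal and
\[
Z'_{ij}=2(Y'\Sigma Y')_{ij}-4Y'_{ij}\{(Y'\Sigma)_{ii}+(Y'\Sigma)_{jj}\}+4(Y'_{ij})^2\Sigma_{ij}.
\]
The coefficient of $Y_eY_f$ in $\langle B,Z_2\rangle$ is a sum of boundedly many products of an entry of $B$ and an entry of $\Sigma$, indexed by the four endpoints. Its coefficient matrix thus has Frobenius norm at most $C\|\Sigma\|_\F\le C\sqrt n$. The same holds for $\langle Y',\Sigma\rangle Y'$, and hence for $Z'$. Also $|\langle B,Z'\rangle|\le C\|Y'\|_\F^2$ and $\|\ME Z'\|_\F\le C\sqrt n$. So \eqref{hw} handles $Z'$. Finally, conditional Cauchy--Schwarz and the sub-Gaussian moments of $\langle B,Y'\rangle$ give
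\[
\|\ME(\langle Y',\Sigma\rangle Y'\mid M)\|_\F^2\le C\beta^2\ell(M)\,\ME(\langle Y',\Sigma\rangle^2\mid M).
\]
The right side has mean at most $C\beta^4nb$. \QEDA

\subsubsection*{Proof of Theorem \ref{thm:multi}}
Give each layer to a player, who broadcasts the state after each visit. Given $x$, the inputs are independent. By Lemma \ref{quoted}(vi), the squared Hellinger distance from the law of the transcript to its law under $\MP_0$ is at most $C$ times a sum of $L$ terms. In term $l$, only layer $l$ carries signal. Fix the other layers, which are independent of $x$. The transcript is then a function of $A_l$ with at most $2^{qS}$ values. By convexity and Lemma \ref{hell}, the average of term $l$ over $x$ is at most $C(\epsilon^2\beta^2qS\log n)^2$.

Hence the law of $(x,\hat x)$ is within total variation $C\sqrt L\epsilon^2\beta^2qS\log n$ of a law under which $x$ is uniform and independent of $\hat x$. Under that law $\ME|x^T\hat x|\le\sqrt n$. \QEDA

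\subsection{Technical lemmas}\label{app:tech}
Call a law $\mu$ on $\{\pm1\}^n$ \emph{$t$-flat} if $g=d\mu/d\pi$ is even and $g\le e^t$. In this subsection $\mu$ is $t$-flat with $1\le t\le\sqrt n$. We draw $x\sim\mu$, an independent uniform sign $\tau$, and one layer $A$ from \eqref{model}. Put
\[
E=\ME_\mu xx^T-I,\qquad H=E_+,\qquad h=\|H\|_4.
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Let $G_\tau=\phi(\tau\theta W)$, where $\phi(s)=\chi(s)/(1+\theta^2-s)$. Then $0\preceq G_\tau\preceq2I$. With $C_0$ from Lemma \ref{quoted}(i), the event $\mathcal E=\{\|W\|_2\le C_0+1\}$ has probability at least $1-n^{-20}$. On it,
\[
G_\tau=R^{-1},\qquad R=(1+\theta^2)I-\tau\epsilon Y.
\]

For a set $J$ of pairs, let $d_i$ be the degree of node $i$ in $J$, let $\partial J$ be the set of nodes of odd degree, and put $y_J=\prod_{e\in J}\tau\epsilon Y_e$. Under $\MP_0$ the $y_J$ are orthogonal and $\ME_0y_J^2=\epsilon^{2|J|}$. Define
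\begin{equation}\label{Lam}
\Lambda[f]=\ME_\pi\Big\{f(x)\prod_e(1+\tau\epsilon x_eY_e)\Big\}=\sum_Jy_J\hat f(\partial J).
\end{equation}
Given $\tau$, the layer has density $Z_\tau=\Lambda[g]$ with respect to $\MP_0$. Finally, let $w_k=\sum_{|T|=2k}\hat g(T)^2$ and $\alpha_k=(k/100n)^k$, with $\alpha_0=1$. Note that $\alpha_{k+1}\asymp(k+1)\alpha_k/n$.

\begin{lemma}\label{fourier}
The following bounds hold.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{k\ge j}(k+1)^3w_k\alpha_k\le C(t^2/n)^j$ for $j=0,1,2$.
\item $\|E\|_\F\le Ct$ and $\|E\|_\F^2\le Ct(1+h)$.
\item If $|T|=2k$, then for every node $i$,
\[
\sum_{\partial J=T}\epsilon^{2|J|}\le2\alpha_k,\qquad\sum_{\partial J=T}d_i(d_i-1)\epsilon^{2|J|}\le C(k+1)\alpha_k/n.
\]
\item $\ME_0(\Lambda[1]-1)^2\le C\theta^6$ and $\ME_0(Z_\tau-\Lambda[1])^2\le Ct^2/n$.
\end{enumerate}
\end{lemma}
\emph{Proof.} (i) Lemma \ref{quoted}(iv) gives $s^{2k}w_k\le e^{2ts}$ for $0<s\le1$. For $k\ge1$, the choice $s=\min(1,k/t)$ yields $w_k\le\{e\max(1,t/k)\}^{2k}$. As $k,t^2\le n$, it follows that $w_k\alpha_k\le10^{-k}\min(1,kt^2/n)^k$. Now sum over $k$.

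(ii) The first bound follows from $\|E\|_\F^2=2w_1$. For the second, the variational formula for relative entropy and Lemma \ref{quoted}(iii) give
\[
s\|E\|_\F^2=s\ME_\mu x^TEx\le t+Cs^2\|E\|_\F^2\quad\text{for }0<s\le c/\|E\|_2.
\]
Since $E\succeq-I$, we have $\|E\|_2\le1+h$. Take $s$ to be a small multiple of $1/(1+h)$.

(iii) If $\partial J=T$, then $J$ is an edge-disjoint union of cycles and of $k$ paths that pair up $T$. The cycles contribute at most $\exp(\sum_{m\ge3}\theta^{2m})\le1+C\theta^6\le2$. There are at most $k^k$ pairings. The paths between two given nodes contribute at most $\sum_{m\ge1}n^{m-1}\epsilon^{2m}\le1/(100n)$. This proves the first bound. For the second, delete two edges $\{i,j\}$ and $\{i,j'\}$, which changes $T$ to $T\triangle\{j,j'\}$. The sum is then at most $C\epsilon^4(n^2\alpha_{k+1}+kn\alpha_k+k^2\alpha_{k-1})$, where the last term is absent for $k=0$.

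(iv) Use orthogonality in \eqref{Lam}, the cycle bound, and parts (i) and (iii). \QEDA

\begin{lemma}\label{tap}
For either value of $\tau$,
\[
\ME\big\|\ME(xx^T\mid A,\tau)-G_\tau-G_\tau EG_\tau\big\|_\F\le C(\beta+t^2/\sqrt n).
\]
\end{lemma}
\emph{Proof.} We first prove an approximate integration by parts. For an odd function $f$, let
\[
r_i(f)=\sum_jR_{ij}\Lambda[x_jf]-\Lambda[\partial_if].
\]
We have $Y_e^2=1+\beta'Y_e$ with $\beta'=\beta(1-2\rho)$. Hence $\tau\epsilon Y_ey_J$ equals $y_{J\cup e}$ if $e\notin J$, and $\epsilon^2y_{J\setminus e}+\tau\epsilon\beta'y_J$ if $e\in J$. Also, $\widehat{\partial_if}(\partial J)$ equals $\hat f(\partial J\triangle i)$ if $d_i$ is even, and zero otherwise. Collecting the coefficient of $y_J$ gives
\[
r_i(f)=\sum_Jy_J\Big\{b(d_i)\hat f(\partial J\triangle i)-\tau\epsilon\beta'\sum_{j:\{i,j\}\in J}\hat f(\partial J\triangle j)\Big\},
\]
where $b(d)=1_{\{d\text{ odd}\}}-d+\epsilon^2(1+d)$. The leading terms cancel for $d=0,1$, so $b(d)^2\le C\{\epsilon^4+d(d-1)\}$.

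Apply Cauchy--Schwarz to the inner sum and then delete the edge $\{i,j\}$. That part contributes at most $Cn\epsilon^4\beta^2\sum_J(d_i+1)\epsilon^{2|J|}\hat f(\partial J\triangle i)^2$ to $\ME_0r_i(f)^2$. Since $d+1\le2+d(d-1)$,
\[
\ME_0r_i(f)^2\le C\sum_T\hat f(T)^2\sum_{\partial J=T\triangle i}\{\beta^2/n+d_i(d_i-1)\}\epsilon^{2|J|}.
\]
Sum separately over $i\in T$ and $i\notin T$, using Lemma \ref{fourier}(iii):
\begin{equation}\label{res}
\sum_i\ME_0r_i(f)^2\le\frac{C\beta^2}n\sum_k(k+1)^2\alpha_k\sum_{|T|=2k+1}\hat f(T)^2.
\end{equation}
Take $f=x_jg$ or $f=\partial_jg$ and sum over $j$. In both cases the total Fourier weight at degree $2k+1$ is at most $nw_k+(2k+2)w_{k+1}$. By Lemma \ref{fourier}(i), the sum of \eqref{res} over $j$ is at most $C\beta^2$.

Now put $Q=\Lambda[xx^Tg]$, $K_{ij}=\Lambda[x_j\partial_ig]$ and $F_{ij}=\Lambda[\partial_i\partial_jg]$. We have $\partial_i(x_jg)=x_j\partial_ig$ for $i\ne j$, and $\partial_i(x_ig)=g-x_i\partial_ig$. Moreover $\sum_i\ME_0K_{ii}^2\le4\sum_kkw_k\alpha_k\le C$. Therefore
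\[
\ME_0\|RQ-Z_\tau I-K\|_\F^2+\ME_0\|KR-F\|_\F^2\le C\beta^2.
\]
The constant Fourier coefficient of $\partial_i\partial_jg$ is $E_{ij}$, so
\[
\ME_0\|F-\Lambda[1]E\|_\F^2\le C\sum_{k\ge2}k^2w_k\alpha_{k-1}\le Ct^4/n.
\]
By Lemma \ref{fourier}(ii) and (iv), the same bound holds with $Z_\tau$ in place of $\Lambda[1]$. On $\mathcal E$ we can multiply by $R^{-1}=G_\tau$, which gives
\[
\ME_0\,1_{\mathcal E}\|Q-Z_\tau(G_\tau+G_\tau EG_\tau)\|_\F\le C(\beta+t^2/\sqrt n).
\]
This is the claim on $\mathcal E$, because $\ME(xx^T\mid A,\tau)=Q/Z_\tau$ and $A$ has density $Z_\tau$. The complement of $\mathcal E$ contributes $O(n^{-19})$. \QEDA

\begin{lemma}\label{growth}
Let $\bar H=\ME(G_\tau HG_\tau\mid A)$. There is an absolute constant $C_1$ such that
\[
\ME\|\bar H\|_4\le(1+\theta^4+C_1\theta^5)h+C(\beta^2+t^2/\sqrt n).
\]
\end{lemma}
\emph{Proof.} We always have $\|\bar H\|_4\le4h\le Ct$. So we may assume $h\ge1$ and work on $\mathcal E$. There,
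\begin{equation}\label{cheb}
\begin{split}
G_\tau={}&I+\tau\theta W+\theta^2(W^2-I)+\tau\theta^3(W^3-2W)\\
&+\theta^4(W^4-3W^2+I)+O(\theta^5)
\end{split}
\end{equation}
in spectral norm. Let $\omega=\ME(\tau\mid A)$, $D=\ME(G_\tau\mid A)-I$ and $B=(G_+-G_-)/2$. Then $\bar H=H+\Delta$, where
\[
\Delta=DH+HD+DHD+(1-\omega^2)BHB.
\]
By \eqref{cheb}, $\|B\|_2\le C\theta$ and $\|D-\theta^2(W^2-I)\|_2\le C(\theta^4+\theta|\omega|)$. Hence $\|\Delta\|_4\le C(\theta^2+\theta|\omega|)h$.

With $(c_1,c_2,c_3,c_4)=(0,1,0,2)$, put
\[
\zeta=\theta^5h^2+\sum_{k=1}^4\|H(W^k-c_kI)H\|_\F\le Ch^2.
\]
Each term of \eqref{cheb} of order $\theta$ to $\theta^4$ is a combination of the matrices $W^k-c_kI$. Thus $\|HDH\|_\F+\|HBH\|_\F\le C\zeta$, and so $\|H\Delta-H^2D\|_\F\le C\zeta$. We now bound the terms of
\[
\|\bar H\|_4^4=h^4+4\,\tr(H^3\Delta)+2\,\tr(H\Delta H\Delta)+4\|H\Delta\|_\F^2+4\,\tr(H\Delta^3)+\tr\Delta^4.
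\]
Since $\tr(H^4D)=\langle H^2,HDH\rangle$ and $\tr(H^2DH^2D)=\|HDH\|_\F^2$, the first two traces are $O(h^2\zeta)$. The last two are at most $C(\theta^6+\theta^2|\omega|)h^4$ by H\"older's inequality. The identity $(W^2-I)^2=I+(W^4-2I)-2(W^2-I)$ gives
\[
\|H\Delta\|_\F^2\le\theta^4h^4+Ch^2\zeta+C(\theta^6+\theta^2|\omega|)h^4.
\]
Taking fourth roots, $\|\bar H\|_4\le(1+\theta^4+C\theta^2|\omega|)h+C\zeta/h$.

By Lemma \ref{fourier}(iv), $\ME|\omega|=\ME_0|Z_+-Z_-|/2\le C(\theta^3+t/\sqrt n)$ and $\ME_0Z_\tau^2\le C$. Cauchy--Schwarz, Lemma \ref{wigner}(ii) and Lemma \ref{fourier}(ii) then give
\[
\ME\zeta\le\theta^5h^2+C\beta^2\|H\|_\F^2/\sqrt n\le\theta^5h^2+C\beta^2h.
\]
These bounds and $h\le Ct$ prove the lemma. \QEDA

\begin{lemma}\label{info}
Let $M$ be a function of $A$ with at most $2^S$ values, where $S\ge n$, and let $\Gamma=S/(n\rho)$. Then the mutual information satisfies
\[
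I(x;M)\le C\sqrt\Gamma\,(\Gamma+\|E\|_\F+t^2/\sqrt n)\log n.
\]
\end{lemma}
\emph{Proof.} As $x$ and $\tau$ are independent, $I(x;M)\le I(x;M\mid\tau)$. So we may fix $\tau$. Since $M$ is a function of $A$, we have $I(x;M)=I(A;M)-I(A;M\mid x)$. Expand both terms by the chain rule, revealing the pairs in the same order.

Suppose the set $U$ has been revealed and $e\notin U$ is next. Put
\[
p_e=\ME(A_e\mid A_U),\quad p'_e=\ME(A_e\mid A_U,M),\quad s_e=\ME(A_e\mid x),\quad\bar s_e=\ME(s_e\mid A_U,M).
\]
Let ${\rm kl}$ be the binary relative entropy. Its joint convexity gives $I(A_e;M\mid A_U,x)\ge\ME\,{\rm kl}(p'_e\|\bar s_e)$. Using $\log y\le y-1$, the contribution of $e$ is at most
\[
\ME\{{\rm kl}(p'_e\|p_e)-{\rm kl}(p'_e\|\bar s_e)\}\le\ME\frac{(p'_e-p_e)(\bar s_e-p_e)}{p_e(1-p_e)}.
\]
Here $p_e(1-p_e)\ge1/(4\beta^2)$ and $\bar s_e-p_e=\tau\epsilon X_e/\beta$, where
\[
X=\ME(xx^T\mid A_U,M)-\ME(xx^T\mid A_U).
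\]
Take the order to be uniformly random. Averaging over the next pair produces a harmonic sum, and Cauchy--Schwarz gives
\begin{equation}\label{chain}
I(x;M)\le C\epsilon\beta\log n\,\max_U\ME\big(\|p'-p\|_2\|X\|_\F\big),
\end{equation}
where the vectors are indexed by the pairs outside $U$.

Given $(x,A_U)$, the variables $A_e-s_e$ are independent and centered, each with a range of length one. By Hoeffding's lemma and Jensen's inequality, every vector $v$ satisfies $v^T(p'-\bar s)\le\|v\|_2^2/8-\log\MP(M\mid A_U)$. Hence $\|p'-\bar s\|_2^2\le-\frac12\log\MP(M\mid A_U)$. Also $\|\bar s-p\|_2\le\sqrt n$. It follows that $\|p'-p\|_2\le2\sqrt S$ except with probability $e^{-S}$. The exceptional event contributes $O(n^2e^{-n})$ to the expectation in \eqref{chain}.

It remains to bound $\ME\|X\|_\F$. Put $\Psi=\ME(G_\tau\mid A_U,M)-\ME_0(G_\tau\mid A_U)$. By Lemma \ref{tap} and Jensen's inequality,
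\[
\ME\|X\|_\F\le2\,\ME\|\Psi\|_\F+8\|E\|_\F+C(\beta+t^2/\sqrt n).
\]
Lemma \ref{wigner}(i) and the variational formula for relative entropy give
\[
\|\Psi\|_\F^2\le C\beta^4n^{-1}\,{\rm KL}\big(\MP(\cdot\mid A_U,M)\,\|\,\MP_0(\cdot\mid A_U)\big).
\]
The mean of this relative entropy is at most $S+\binom n2\epsilon^2\le2S$. So $\ME\|\Psi\|_\F\le C\beta^2\sqrt{S/n}\le C\Gamma$. Substitute these bounds in \eqref{chain}, and use $\epsilon\beta\sqrt S\le C\sqrt\Gamma$. \QEDA

\subsection{Proofs of main theorems}\label{app:main}
\subsubsection*{Proof of Theorem \ref{thm:one}}
Let $M_l$ be the state after layer $l$, and let $\Pi_l=(M_1,\dots,M_l)$. Put $\Gamma=S/(n\rho)$, $\ell=L\log n$, $\gamma=\theta^4+C_1\theta^5$, and
\[
b_l=\Gamma^2\ell^{13}(1+\gamma)^l,\qquad t_l=2(b_0+\dots+b_l)\le4Lb_l.
\]
Condition \eqref{cond} gives $b_L\le\sqrt n/(\Gamma\ell^8)$. In particular $t_L\le\sqrt n$.

We construct decreasing events $\mathcal G_l$, each determined by $(x,\Pi_l)$, such that the law $\mu_l$ of $x$ given $\Pi_l$ and $\mathcal G_l$ is $t_l$-flat. Let $\mathcal G_0$ be the whole space. Given $\Pi_{l-1}$ and $\mathcal G_{l-1}$, the triple $(x,\tau_l,A_l)$ is distributed as in Appendix \ref{app:tech}, with $\mu=\mu_{l-1}$. Let $\mu'$ be the law of $x$ after conditioning on $M_l$ as well. Define
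\[
\mathcal K=\{y:\mu'(y)\le e^{b_l}\mu_{l-1}(y)\},\quad \alpha=\mu'(\mathcal K),\quad\mathcal G_l=\mathcal G_{l-1}\cap\{x\in\mathcal K,\ \alpha\ge\tfrac12\}.
\]
Then $\mu_l=\mu'(\cdot\mid\mathcal K)$ is symmetric and at most $2e^{b_l}\mu_{l-1}$, so it is $t_l$-flat.

The positive part of $\log(\mu'/\mu_{l-1})(x)$ has mean at most $I(x;M_l)+1$, where the information is computed under the present conditioning. Also $\MP(\alpha<\frac12)\le2\MP(x\notin\mathcal K)$. By Markov's inequality,
\begin{equation}\label{kill}
\MP(\mathcal G_l^c\mid\Pi_{l-1},\mathcal G_{l-1})\le3\{I(x;M_l)+1\}/b_l.
\end{equation}

Next we control $E_l=\ME_{\mu_l}xx^T-I$. Deleting mass can only decrease a second moment, so $\alpha(I+E_l)\preceq\ME_{\mu'}xx^T$. Lemma \ref{tap}, together with $G_\tau\preceq2I$ and $E\preceq H$, gives
\[
\alpha E_l-2I\preceq\ME(\bar H\mid M_l)+\Delta_l,\qquad\ME\|\Delta_l\|_\F\le C(\beta+t_l^2/\sqrt n).
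\]
For $s\ge0$ we have $s\le(s-2)_++\sqrt{2s}$. Apply this to the positive eigenvalues of $\alpha E_l$. Weyl's monotonicity theorem and Lemma \ref{fourier}(ii) then show that, when $\alpha\ge\frac12$,
\[
\alpha\|(E_l)_+\|_4\le\|\ME(\bar H\mid M_l)\|_4+\|\Delta_l\|_\F+C\sqrt{t_l}.
\]
Let $\Phi_l=\ME\{1_{\mathcal G_l}\|(E_l)_+\|_4\}$, so that $\Phi_0=0$. Given $\Pi_l$ and $\mathcal G_{l-1}$, the event $\mathcal G_l$ has probability $\alpha1_{\{\alpha\ge1/2\}}$. Jensen's inequality, Lemma \ref{growth} and $\beta^2\le2\Gamma\le\sqrt{t_l}$ therefore give
\[
\Phi_l\le(1+\gamma)\Phi_{l-1}+C(\sqrt{t_l}+t_l^2/\sqrt n).
\]
After division by $b_l$, the last term is at most $C(\sqrt{L/b_0}+L^2b_L/\sqrt n)\le C/(\Gamma\ell^6)$. Summing over the steps yields $1+\Phi_l\le Cb_l/(\Gamma\ell^5)$.

Now average \eqref{kill}, using Lemma \ref{info}, Lemma \ref{fourier}(ii) and Cauchy--Schwarz:
\[
\MP(\mathcal G_{l-1}\setminus\mathcal G_l)\le\frac{C\sqrt\Gamma\log n}{b_l}\Big\{\Gamma+\sqrt{t_l(1+\Phi_{l-1})}+\frac{t_l^2}{\sqrt n}\Big\}\le\frac{C\log n}{\ell^2}.
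\]
Hence $\MP(\mathcal G_L^c)\le C/\ell$. Given $\Pi_L$ and $\mathcal G_L$, the output is fixed, and
\[
\ME_{\mu_L}(x^T\hat x)^2=n+\hat x^TE_L\hat x\le Cnt_L\le Cn^{3/2}.
\]
It follows that $\ME|x^T\hat x|/n\le Cn^{-1/4}+C/\ell$, which proves the theorem. \QEDA

\subsubsection*{Proof of Theorem \ref{thm:alg}}
Put $\kappa=\xi/100$, $\zeta=n^{5\kappa-1/2}$ and $\lambda_l=(1+\theta^4)^l$. Then $\lambda_{L_1}\asymp n^\xi\sqrt{n/r}$ and $\sqrt{r/n}\le Cn^{-5\xi}$. The algorithm uses $(1+o(1))L_1\le\min(L,n^{5\kappa})$ layers. We first use exact arithmetic. All events below hold with probability tending to one, uniformly in $x$ and $\tau$.

\paragraph{Random projection.} Let $V$ be fixed, let $V'$ be its update by a fresh layer, and put $z=V^Tu$ and $z'=V'^Tu$. With probability $1-O(n^{-8\kappa})$,
\begin{align}
\|z'-(1+\theta^4)^{1/2}z\|_2&\le C\zeta\|V\|_\F,\label{s1}\\
\|V'^TV'-V^TV\|_\F+\big|\|V'\|_\F^2-\|V\|_\F^2\big|&\le C(\|z\|_2^2+\zeta\|V\|_\F^2).\label{s2}
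\end{align}
To see this, substitute \eqref{dec} and apply Lemma \ref{wigner}(ii) with Chebyshev's inequality. For \eqref{s1}, use
\[
V^T(W^2-I)u=\theta^2z+V^T(N^2-I)u+\tau\theta\{V^TNu+(u^TNu)z\}+O(\|V\|_\F/n).
\]
For \eqref{s2}, the terms of $V'^TV'$ that do not contain $uu^T$ sum to $V^TV$, up to $C\zeta\|V\|_\F^2$ in both Frobenius norm and trace. Apart from the $O(1/n)$ correction in \eqref{dec}, every other term is a bounded multiple of $(V^TN^ju)(V^TN^{j'}u)^T$ with $j,j'\le3$. These factors satisfy $\|V^TN^ju\|_2\le\|z\|_2+\zeta\|V\|_\F$. A union bound makes \eqref{s1} and \eqref{s2} valid at all $L_1$ steps.

The Gaussian start satisfies $\|V_0\|_\F^2\le2r$, $\|V_0^TV_0\|_\F\le n^\kappa\sqrt r$ and $\|z_0\|_2\le\zeta\sqrt r$. As long as $\|V\|_\F^2\le3r$, inequality \eqref{s1} gives $\|z_l\|_2^2\le CL_1^2\zeta^2r\lambda_{L_1}\le n^{-\xi}$. The errors in \eqref{s2} then sum to $o(\sqrt r)$, so the condition $\|V\|_\F^2\le3r$ persists.

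For a lower bound on $z$ we condition on the data, as in \citet{Jain}. Let $T_l$ be the product of the first $l$ update matrices. Apply \eqref{s1} and \eqref{s2} to the vectors $T_lu$. Since $L_1^{3/2}\zeta\to0$, induction gives $u^TT_lu/\sqrt{\lambda_l}\in[\frac12,2]$ and $\|T_lu\|_2^2\le CL_1\lambda_l$. Given the data, the $r$ coordinates of $V_0^TT_{L_1}^Tu$ are thus independent centered Gaussians with variance at least $\lambda_{L_1}/(4n)$. The final $V$ therefore satisfies
\begin{equation}\label{s3}
m:=\|V^Tu\|_2^2\ge n^{\xi-\kappa}\sqrt{r/n},\qquad\|V^TV\|_\F\le2n^\kappa\sqrt r.
\end{equation}

\paragraph{Sign-adjustment.} Let $\tau_*=\tau_{L_1+1}$ and $Q=VC_*V^T$. Given $V$, \eqref{dec} shows that $u^TQu-\tau_*\theta m^2$ has $L^2$ norm at most $C\|Vz\|_2^2/\sqrt n$, and that
\[
\ME\|Q\|_\F\le\theta\|Vz\|_2^2+C\|V^TV\|_\F^2/\sqrt n.
\]
Here $\|Vz\|_2^2\le\|V^TV\|_\F\,m$. By \eqref{s3} and Markov's inequality,
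\[
\tau_*u^TQu\ge\theta m^2/2,\qquad\|Q\|_\F/\sqrt n\le n^{4\kappa-\xi}\theta m^2.
\]
For a later layer, $\hat\tau_l={\rm sign}\langle W_l,Q\rangle$, and $\langle W_l,Q\rangle-\tau_l\theta u^TQu$ has $L^2$ norm at most $C\|Q\|_\F/\sqrt n$. So $\MP(\hat\tau_l\ne\tau_*\tau_l)\le Cn^{10\kappa-2\xi}$. By a union bound, we may replace every $\hat\tau_l$ by $\tau_*\tau_l$.

\paragraph{Power iteration and clustering.} After this replacement, $X_j=\tau_*uu^T+\Xi_j$ with independent $\Xi_j$. Lemma \ref{quoted}(i), applied to $k^{-1/2}\sum\tau_lN_l$, gives $\|\Xi_j\|_2\le C\sqrt\theta$ for all blocks. For fixed unit vectors $v,v'$ we also have $\ME(v'^T\Xi_jv)^2\le C\theta/n$.

Suppose $|u^Tv|=s$. Then $|u^TX_jv|\ge s/2$ except with probability $C\theta/(ns^2)$, while the part of $X_jv$ orthogonal to $u$ has norm at most $C\sqrt\theta$. The new correlation is thus at least $\min(2s,\frac12)$. We start from $s=n^{-1/2}$, so the failure probabilities sum to $O(\theta)$, and the final $v$ has $|u^Tv|\ge\frac12$. Each vote for node $i$ then equals $\tau_*{\rm sign}(u^Tv)x_i$ except with probability $C\theta$, independently over blocks. The majority fails with probability at most $(4C\theta)^{(\log n)/2}=o(1/n)$.

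\paragraph{Rounding.} In the first stage, each rounding error has norm at most $n^{-9}$ and is independent of the later layers. By \eqref{dec} and Lemma \ref{wigner}(ii), an update multiplies the mean squared norm of a fixed matrix by at most $1+3\theta^4$. Since $(1+3\theta^4)^{L_1}\le n^2$, rounding changes the final $V$ by at most $n^{-5}$. The later arguments are conditional on the stored values, and their margins exceed $n^{-2}$. They are unaffected by rounding, and clipping does not occur on the events above. \QEDA

\subsection{Auxiliary lemmas}\label{app:aux}
\begin{lemma}[Quoted results]\label{quoted}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item {\rm\citep[Corollary 3.12 and Remark 3.13]{BvH}} Let $X$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal, with variances at most $2/n$ and $|X_{ij}|\le n^{-1/5}$. Then $\MP(\|X\|_2>C_0)\le n^{-20}$ for large $n$, where $C_0$ is absolute.
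\item {\rm\citep[Theorem 6.7]{BLM}} Let $f$ be a function of independent two-valued variables, and let $D_ef$ be its change when variable $e$ is flipped. If $\sum_e(D_ef)^2\le v$ everywhere, then $\ME e^{s(f-\ME f)}\le e^{Cvs^2}$ for all real $s$.
\item {\rm(Hanson--Wright; \citealp{RV})} Let $y$ have independent centered coordinates bounded by $\beta$, and let $X=y^TKy-\ME y^TKy$. Then $\|X\|_{L^p}\le C\beta^2(\sqrt p\|K\|_\F+p\|K\|_2)$ for $p\ge2$. Also $\ME e^{sX}\le\exp(Cs^2\beta^4\|K\|_\F^2)$ if $|s|\beta^2\|K\|_2\le c$.
\item {\rm(Hypercontractivity; \citealp[Chapter 9]{OD})} For $0\le s\le1$, $\sum_Ts^{|T|}\hat g(T)^2\le\|g\|_{L^{1+s}(\pi)}^2$.
\item {\rm(\citealp[Theorem 1]{EKZ}, after a shift of the diagonal)} If $\mu(x)\propto\exp(x^TKx/2)$ on $\{\pm1\}^n$, with $K$ symmetric and $\|K\|_2\le1/4$, then ${\rm Var}_\mu f\le2\sum_i\ME_\mu(\partial_if)^2$.
\item {\rm\citep{Jay,BGMNW}} In a broadcast protocol with $L$ players, let $\nu_B$ be the law of the transcript when the inputs are independent, with one law for the players in $B$ and another for the rest. Then $d^2(\nu_{\{1,\dots,L\}},\nu_\emptyset)\le C\sum_ld^2(\nu_{\{l\}},\nu_\emptyset)$.
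\end{enumerate}
\end{lemma}

\begin{lemma}\label{wigner}
Let $N=W-\ME W$, either under $\MP_0$ or for fixed $(x,\tau)$, and let $\eta=\beta^2/\sqrt n$.
\begin{enumerate}[label=(\roman*)]
\item Let $\varphi(w)=\int e^{{\rm i}sw}\hat\varphi(s)ds$ be real, with $\int(|s|+s^2)|\hat\varphi(s)|ds\le C$. For $\|B\|_\F=1$, the variable $f=\langle B,\varphi(N)\rangle$ satisfies $\ME e^{s(f-\ME f)}\le e^{C\eta^2s^2}$. The same holds conditionally on any set of entries. In particular, this applies to $G_\tau$ under $\MP_0$.
\item With $(c_1,c_2,c_3,c_4)=(0,1,0,2)$ and fixed matrices $X,X'$,
\[
\ME\|X^T(N^k-c_kI)X'\|_\F^2\le C\eta^2\|X\|_\F^2\|X'\|_\F^2,\qquad k=1,\dots,4.
\]
\end{enumerate}
\end{lemma}
\emph{Proof.} (i) Flipping the pair $\{i,j\}$ adds to $N$ a symmetric matrix $\Delta$ with two nonzero entries, of size $v=\beta/\sqrt n$. For $s>0$, two applications of Duhamel's formula give
\[
\begin{split}
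e^{{\rm i}s(N+\Delta)}-e^{{\rm i}sN}={}&{\rm i}\int_0^se^{{\rm i}(s-a)N}\Delta e^{{\rm i}aN}da\\
&-\int_0^s\!\!\int_0^{s-a}e^{{\rm i}(s-a-b)(N+\Delta)}\Delta e^{{\rm i}bN}\Delta e^{{\rm i}aN}db\,da.
\end{split}
\]
Pair both sides with $B$, which we may take symmetric. The first integrand becomes $\pm v$ times the sum of the $(i,j)$ and $(j,i)$ entries of $e^{{\rm i}aN}Be^{{\rm i}(s-a)N}$. Its Euclidean norm over all pairs is at most $\sqrt2v$. The second integrand is bounded by $v^2$ times the sum of the norms of rows $i$ and $j$ of $e^{{\rm i}aN}B$. Its Euclidean norm over all pairs is at most $v^2\sqrt{2n}$. Negative $s$ is treated in the same way. By Minkowski's inequality, $\sum_e(D_ef)^2\le C\eta^2$ everywhere, and Lemma \ref{quoted}(ii) applies.

(ii) It suffices to treat unit vectors $X,X'$. Apply (i) with a smooth compactly supported $\varphi$ equal to $w^k$ on $[-C_0,C_0]$. Together with Lemma \ref{quoted}(i) and $\|N\|_2\le\beta\sqrt n$, this bounds the variance by $C\eta^2$. For the mean, only walks that use each of their edges at least twice contribute. The entries have variance $(1+O(\delta))/n$. So $\ME N^2$ and $\ME N^4$ are diagonal, with entries $c_k+O(\delta+\beta^2/n)$. The entries of $\ME N^3$ are $\ME N_{ij}^3=O(\beta n^{-3/2})$. In every case $\|\ME N^k-c_kI\|_2\le C\eta$. \QEDA

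\end{document}
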